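# Deterministic Sparse Recovery of Nonnegative Signals with Limited Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

With randomness, $R$ rounds of adaptivity reduce the cost of $k$-sparse recovery in $\mathbb R^n$ to roughly $k\log^{1/R}(n/k)$ linear measurements. We ask what rounds are worth when the algorithm may never fail. For signed vectors they are worth nothing. For nonnegative vectors we give upper and lower bounds that nearly match for every constant $R$.

For the $\ell_2$ guarantee, $O\big(\sqrt{kn\log^{(R-1)}(n/k)}\big)$ measurements suffice, where $\log^{(j)}$ is the $j$-fold logarithm. Thus a second round lowers the cost from $\Theta(n)$ to $O(\sqrt{kn\log(n/k)})$. Our main result is a lower bound against arbitrary real measurements that matches this, for all $k$ and constant $R$, up to a factor $O\big(\sqrt{\log^{(R)}(n/k)}\big)$. With unlimited rounds the cost is $\Theta(\sqrt{kn})$, and reaching it takes $(1\pm o(1))\log^*(n/k)$ rounds.

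For the $\ell_1$ guarantee the cost is $\Theta(k\log(n/k)/\log R)$ for $2\le R\le\log(n/k)$. So deterministic algorithms can use $o(k\log(n/k))$ measurements.

## 1 Introduction

Let $\mathrm{Err}(x,k)$ be the $\ell_2$ distance from $x\in\mathbb R^n$ to the $k$-sparse vectors. A scheme for *$(k,C)$-sparse recovery* observes linear measurements of $x$ and returns $\hat x$ with

$$\|x-\hat x\|_2^2\le C\,\mathrm{Err}^2(x,k).\tag{1}$$

An $R$-round scheme observes $A_1x,\dots,A_Rx$ and chooses each matrix after seeing the earlier answers. Its cost $m$ is the total number of rows in the worst case. We take $C>1$ to be a constant, write $N=n/k$, and assume that $N$ exceeds a constant depending on $C$. We set $\log^{(0)}N=N$ and $\log^{(j+1)}N=\max(2,\log_2\log^{(j)}N)$.

Kamath and Price [KP19] showed that, for constant $R$, a randomized scheme can achieve (1) with $O(k\log^{1/R}N\cdot\log^*k)$ measurements. They also proved a nearly matching lower bound for small $k$. Their algorithm relies on randomness in every round: it keeps the heavy coordinates and a small random share of the noise. What do rounds achieve without randomness?

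For signed vectors the answer is classical. If a deterministic scheme uses the rows $A$ on input $0$, then it outputs $0$ on all of $\ker A$. This forces $m=\Omega(n)$ for any number of rounds [CDD09]. However, the argument needs signals of both signs. The applications that motivate limited adaptivity, such as imaging, genetic testing and counting items in a stream, usually have $x\ge0$. Nonnegativity does not help in one round [KPW21]. We study what it gives in $R$ rounds.

From now on, *all schemes are deterministic and must succeed on every $x\ge0$.* Table 1 lists the results.

| | Paper | Measurements | Rounds | Comment |
|---|---|---|---|---|
| Upper | Corollary 3.4 | $\sqrt{kn\log^{(R-1)}N}$ | $R$ | $\ell_2$ |
| | [IR08] | $k\log N$ | 1 | $\ell_1$ |
| | Theorem 4.2 | $k\log N/\log R$ | $2\le R\le\log N$ | $\ell_1$ |
| Lower | [KPW21] | $n$ | 1 | $\ell_2$ heavy hitters |
| | Theorem 2.11 | $\sqrt{kn}$ | any | $\ell_2$ |
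| | Theorem 2.11 | $c^R\sqrt{kn\log^{(R-1)}N/\log^{(R)}N}$ | $R$ | $\ell_2$ |
| | Theorem 4.1 | $k\log N/\log R$ | $R\ge2$ | $\ell_1$ |

*Table 1: Deterministic recovery of nonnegative signals. Constant factors are omitted, and $c>0$ is a constant.*

The $\ell_2$ upper bound comes from a simple algorithm that repeatedly splits intervals. Most of our work goes into showing that no choice of real matrices does substantially better. The $\ell_1$ guarantee follows a different law, under which $R$ rounds are worth a factor of about $R$ in signal-to-noise ratio.

Two gaps remain. For constant $R\ge2$, the $\ell_2$ bounds differ by a factor of order $\sqrt{\log^{(R)}N}$. The $\ell_1$ bounds need not match when $k$ and $R$ are both superpolylogarithmic in $N$.

### 1.1 Related Work

Randomized adaptive recovery is studied in [IPW11, PW13, NSWZ18, KP19]. Those lower bounds use noise chosen independently of the algorithm. Such noise cannot give a polynomial lower bound here, because a randomized algorithm defeats it with $O(k\log N)$ measurements.

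The closest work is by Kamath, Price and Woodruff [KPW21]. They prove that a deterministic linear sketch for $\ell_2$ heavy hitters needs $\Omega(n)$ rows even on nonnegative vectors. They also show that deterministic algorithms for insertion-only streams need $\tilde\Theta(\sqrt{kn})$ bits with constantly many passes. Their upper bound rests on the fact that an $\ell_2$ heavy hitter is an $\ell_1$ heavy hitter at threshold $1/\sqrt{kn}$. Combined with dyadic search [CM05], this fact gives $\tilde O(\sqrt{kn})$ adaptive measurements in logarithmically many rounds. These results suggest the scale $\sqrt{kn}$, but they do not give a tradeoff with rounds, and a lower bound on bits does not limit real measurements.

Novak [Nov95] showed that adaptivity can help deterministic algorithms on nonsymmetric convex classes; see also [KNU24]. Iterated-logarithm round tradeoffs are known in communication complexity [ST13].

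Our proofs borrow several ideas. We use the spread families of [ALWZ20], factorization through random signs and stable variables [Mau74], repeated halving of subspaces of $\ell_1$ [Tal90], and shattering [Paj85]. Gaussian measures of zonotopes are used for discrepancy in [BRR23]. Lemma 2.6 is a one-sided relative of the linear-size $\ell_1$ sparsifiers of [RR26].

### 1.2 Overview of Lower Bound

**Hiding a spike.** Suppose the noise $w\ge0$ is large enough in the right places that some $u$ with $|u|\le w$ has the same measurements as a spike $e_i$. Then $w$ and $w-u+e_i$ are both nonnegative and cannot be distinguished. The adversary wants this to happen with $\|w\|_2$ small. For $k=1$, constant noise of height $O(m/n)$ hides a spike, which gives $m=\Omega(\sqrt n)$.

**Decoys.** When $m\gg\sqrt{kn}$, the noise has to be concentrated on part of the domain, and the algorithm can find that part. The adversary therefore keeps $s$ decoy spikes hidden at once, and keeps many choices of the decoy set consistent with its answers. A round reveals about $m/s$ bits per decoy, which lets the algorithm narrow each one down by a factor $e^{O(m/s)}$. We show that the adversary can respond by keeping an $e^{-O(m/s)}$ fraction of the decoys. The ratio $m/s$ starts near $m^2/(kn)$ and is exponentiated in each round. The adversary wins if $k$ decoys are left at the end.

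**Staying consistent.** The noise needed in round $r+1$ depends on $A_{r+1}$, yet it must not change the earlier answers. We build it from mixtures of the old decoy sets, which the earlier matrices cannot see. For this to work, the old noise must hide every subvector of such a mixture simultaneously. This is a containment of zonotopes.

**Finding light noise.** A volume argument and duality represent a constant fraction of the decoys by admissible noise, but that noise is too heavy. We then halve the decoy set repeatedly. At each step most *signed sums* of decoys fit in a small zonotope, and a shattering argument turns this into containment for about half of them.

### 1.3 Overview of Upper Bound

Take $k=1$, and suppose that the noise has norm 1. Measure the sum of each interval of length $B$. An interval with sum below 1 contains no spike, since nothing can cancel. An interval with sum at least 1 has squared norm at least $1/B$, so only $O(B)$ intervals remain. If their sums are about 1, each can be searched with $O(\log B)$ measurements. The total is $n/B+O(B\log B)$, which is $O(\sqrt{n\log n})$ for the best $B$.

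With more rounds, we first shrink the intervals by a factor $G$, at cost $O(B\log G)$. Only $O(B/G)$ intervals survive, so the next round can afford an exponentially larger factor.

## 2 Lower Bound

In this section $A$ is a matrix with at most $m$ rows, columns $a_1,\dots,a_n$, and row space $V\subseteq\mathbb R^n$. Absolute values and inequalities between vectors are coordinatewise. We write $\mathbf 1_S$ for the indicator of $S$ and $\mathbf 1$ for the all-ones vector. The *density* of a family of $s$-subsets of $[n]$ is its size divided by $\binom ns$. Appendix A states the known results that we use.

**Definition 2.1.** For $w\ge0$, let $Z(w)=\{Au:|u|\le w\}$. We say that $w$ *hides* $\alpha\ge0$, and write $\alpha\preceq w$, if $Z(\alpha)\subseteq Z(w)$. By comparing support functions, this is equivalent to

$$\langle\alpha,|v|\rangle\le\langle w,|v|\rangle\quad\text{for all }v\in V.$$

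The relation is transitive, is preserved by nonnegative combinations, and follows from $\alpha\le w$.

**Lemma 2.2.** *Suppose a $(k,C)$-sparse recovery scheme uses the rows $A$ on input $x\ge0$. If $hA\mathbf 1_J\in Z(x)$ for some $h>0$ and $|J|=k$, then $h\sqrt k\le4\sqrt C\|x\|_2$.*

*Proof.* Take $|u|\le x$ with $Au=hA\mathbf 1_J$, and let $x'=x-u+h\mathbf 1_J\ge0$. Since $Ax'=Ax$, the scheme runs identically on $x$ and $x'$. We have $\mathrm{Err}(x,k)\le\|x\|_2$ and $\mathrm{Err}(x',k)\le2\|x\|_2$. Hence $h\sqrt k-\|x\|_2\le\|x-x'\|_2\le3\sqrt C\|x\|_2$. ∎

The next lemma is how the adversary answers a round.

**Lemma 2.3.** *Let $Q$ be compact and convex, let $0<\theta<1$, and let $(x_S)$ be a finite collection of points of $Q$. There is a $y$ such that, for at least a $\theta^m$ fraction of the indices $S$, some $x'_S\in Q$ satisfies $A((1-\theta)x_S+\theta x'_S)=y$.*

*Proof.* Choose $y$ uniformly from $AQ$. Each set $(1-\theta)Ax_S+\theta AQ$ lies in $AQ$ and has relative volume at least $\theta^m$. ∎

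### 2.1 Representing the decoys

**Definition 2.4.** Let $\mathcal S$ be a family of $s$-sets of density at least $e^{-Ts}$, where $T\ge1$ and $m\le Ts$. Put $F=e^{1024T}$ and $\beta=Fs/n$. Define

$$\mathcal B=\mathrm{conv}\{\mathbf 1_S:S\in\mathcal S\},\qquad \mathcal W=\{w:0\le w\le\beta\mathbf 1,\ w\le b\text{ for some }b\in\mathcal B\},$$

$$\psi(v)=\max_{w\in\mathcal W}\sum_jw_j|v_j|^{1/2}.$$

A set $S\in\mathcal S$ is *typical* if $\psi(v)>s/600$ for every $v\in V$ that has $|v_i|\ge1$ for at least $s/64$ indices $i\in S$.

**Lemma 2.5.** *At least half of the sets in $\mathcal S$ are typical.*

*Proof.* Only coordinates in $\bigcup\mathcal S$ matter, so restrict $V$ to them. Then $E=\{v\in V:\psi(v)\le s/600\}$ is compact and symmetric, with nonempty interior in $V$. The function $\psi$ is subadditive and satisfies $\psi(4v)=2\psi(v)$. Therefore $E+E\subseteq4E$, and $\psi\le s/300$ on $4E$.

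Say that $v$ *fits* $S$ if $|v_i|\ge1$ for at least $s/128$ indices $i\in S$. An atypical $S$ has a witness $v_S\in E$. For every $\xi\in E$, at least one of $v_S\pm\xi$ fits $S$. So a uniformly random $v\in4E$ fits $S$ with probability at least $4^{-m}/2$.

Suppose that more than half of the sets are atypical. Then some $v\in4E$ fits every set in a subfamily $\mathcal F$ of density at least $4^{-m-1}e^{-Ts}\ge e^{-4Ts}$. Draw $S$ uniformly from $\mathcal F$, and let $J$ be a maximal set with $\Pr[J\subseteq S]\ge\beta^{|J|}$. This probability is at most $e^{4Ts}(s/n)^{|J|}$, so $|J|\le s/256$.

By maximality, $\Pr[j\in S\mid J\subseteq S]<\beta$ for all $j\notin J$. Hence $\mathbb E[\mathbf 1_{S\setminus J}\mid J\subseteq S]$ belongs to $\mathcal W$. It shows that $\psi(v)\ge s/128-s/256>s/300$, a contradiction. ∎

The next two proofs use a simple fact. If each of several events has probability at least $1/2$, then with probability at least $1/3$, at least a quarter of them occur.

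**Lemma 2.6.** *Every typical $S$ has a subset $S_1$ with $|S_1|\ge s/8$ and $\mathbf 1_{S_1}\preceq K_1F\beta\mathbf 1$, where $K_1$ is an absolute constant.*

*Proof.* Let $\Phi$ be the convex cone of finite sums $\phi=\sum_l|v^l|$ with $v^l\in V$. Put $K_0=3600^2$. We claim that every $\phi\in\Phi$ satisfies

$$\max_{\alpha\in[0,1]^S}\ \sum_{i\in S}\alpha_i(1-\phi_i)+K_0F\beta\|\phi\|_1\ \ge\ s/4.\tag{2}$$

This is clear if $\phi_i\le1/2$ on at least half of $S$.

Otherwise let $v=2\sum_l\zeta_lv^l$, where the $\zeta_l$ are independent standard Cauchy variables. Each $v_j$ is distributed as $2\phi_j\zeta_1$. With probability at least $1/3$, we therefore have $|v_i|\ge1$ for at least $s/8$ indices of $S$. Since $S$ is typical and $\mathbb E|\zeta_1|^{1/2}=\sqrt2$,

$$\frac s{1800}\le\mathbb E\psi(v)\le2\beta\sum_j\sqrt{\phi_j}\le2\beta\sqrt{n\|\phi\|_1}.$$

As $\beta n=Fs$, this gives $K_0F\beta\|\phi\|_1\ge s$, which proves (2).

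By the minimax theorem, a single $\alpha$ satisfies the inequality in (2) for all $\phi$. Taking $\phi=0$ gives $\sum_i\alpha_i\ge s/4$. Scaling $\phi$ to infinity gives $\alpha\preceq K_0F\beta\mathbf 1$. Now take $S_1=\{i:\alpha_i\ge1/8\}$ and $K_1=8K_0$. ∎

The constant vector in Lemma 2.6 may be visible to earlier rounds. The next lemma represents individual decoys by noise lying under a multiple of a point of $\mathcal B$, which will not be visible.

**Lemma 2.7.** *Let $S$ and $S_1$ be as above. There are $S_2\subseteq S_1$ with $|S_2|=\Omega(s)$, a point $b\in\mathcal B$, and vectors $u_i$ for $i\in S_2$, such that*

$$Au_i=a_i,\qquad|u_i|\le O(1)\,b,\qquad\sum_{i\in S_2}u_i(j)^2\le O(\beta^2)\ \text{ for all }j.$$

*Proof.* Consider a game. The maximizer chooses $\alpha\in[0,1]^{S_1}$, a point $b\in\mathcal B$, and vectors $(u_i)_{i\in S_1}$ with $|u_i|\le b$ and $\sum_iu_i(j)^2\le\beta^2$ for all $j$. These choices form a compact convex set. The minimizer chooses $v^i\in V$ for each $i\in S_1$. The payoff is

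$$\sum_{i\in S_1}\big(\alpha_i(1-v^i_i)+\langle u_i,v^i\rangle\big).$$

Fix the $v^i$. If $v^i_i\le1/2$ for at least half of $S_1$, the maximizer gets at least $s/32$ with all $u_i=0$.

Otherwise let $v_\epsilon=2\sum_i\epsilon_iv^i$, with independent uniform signs $\epsilon_i$. Whenever $v^i_i>1/2$, we have $|v_\epsilon(i)|\ge1$ with probability at least $1/2$. So with probability at least $1/3$, this holds for at least $s/64$ indices, and then $\psi(v_\epsilon)>s/600$. Every $w\in\mathcal W$ has $\|w\|_1\le s$. By Cauchy–Schwarz, in this event some $w_\epsilon\in\mathcal W$ has $\langle w_\epsilon,|v_\epsilon|\rangle\ge s/600^2$. Outside this event set $w_\epsilon=0$.

Let the maximizer play $\alpha=0$ and

$$u_i(j)=\mathbb E\big[\epsilon_i\,w_\epsilon(j)\,\mathrm{sign}\,v_\epsilon(j)\big].$$

We have $|u_i|\le\mathbb Ew_\epsilon\le b$ for some $b\in\mathcal B$, and Bessel's inequality gives $\sum_iu_i(j)^2\le\beta^2$. The payoff is $\frac12\mathbb E\langle w_\epsilon,|v_\epsilon|\rangle\ge c_0s$, where $c_0=1/(6\cdot600^2)$.

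By the minimax theorem, one choice of the maximizer earns at least $c_0s$ against all $(v^i)$. This forces $Au_i=\alpha_ia_i$ for each $i$, and $\sum_i\alpha_i\ge c_0s$. Take $S_2=\{i:\alpha_i\ge c_0/2\}$ and divide each $u_i$ by $\alpha_i$. ∎

### 2.2 Thinning the decoys

We first show that a random vector with small variance lands in a fixed translate of a flat zonotope fairly often.

**Lemma 2.8.** *There are weights $\pi_j\ge0$ with $\sum_j\pi_j\le m$ that have the following property. For every finitely supported random vector $\xi\in\mathbb R^n$, every $\tau>0$ and every $\Lambda\ge2$, there is a $y$ with*

$$\Pr[A\xi\in y+Z(\tau\mathbf 1)]\ge\exp\Big(-\frac{\Lambda^2}{2\tau^2}\sum_j\pi_j\mathbb E\xi_j^2-2me^{-\Lambda^2/2}\Big).$$

*Proof.* We may assume that $A$ has full row rank $d\le m$. By Lewis's theorem, after a change of basis in $\mathbb R^d$ we have $a_j=\pi_jq_j$, where the $q_j$ are unit vectors and $\sum_j\pi_jq_jq_j^\top=I$. It follows that $\sum_j\pi_j=d$ and $\|A\xi\|_2^2\le\sum_j\pi_j\xi_j^2$.

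Let $\mu_d$ be the standard Gaussian measure. Apply Barthe's inequality with every $f_j$ equal to the Gaussian density restricted to $[-\Lambda,\Lambda]$. By the norm bound just stated, we may take $g$ to be the Gaussian density restricted to $Z(\Lambda\mathbf 1)$. This gives

$$\mu_d(Z(\Lambda\mathbf 1))\ge\mu_1([-\Lambda,\Lambda])^d\ge\exp(-2me^{-\Lambda^2/2}).$$

Translating a symmetric set by $z$ multiplies its Gaussian measure by at least $e^{-\|z\|_2^2/2}$. Use this with $z=(\Lambda/\tau)A\xi$, and average over $\xi$ with Jensen's inequality. The claimed bound then holds on average over $y=(\tau/\Lambda)G$ with $G\sim\mu_d$, so it holds for some $y$. ∎

**Lemma 2.9.** *Let $|U_0|=q$, $b\ge0$ and $H>0$. Suppose that $\mathbf 1_{U_0}\preceq H\mathbf 1$, and that there are vectors $(u_i)_{i\in U_0}$ with*

$$Au_i=a_i,\qquad|u_i|\le b,\qquad\sum_iu_i(j)^2\le H^2\ \text{ for all }j.$$

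*Let $M\ge\max(1,m/q)$ and $0<\gamma\le1$. Let $\eta=2^{-L}$ for an integer $L\ge1$, with $M\le1/\eta\le q$. Then some $U\subseteq U_0$ with $|U|\ge\eta q/4$ has $\mathbf 1_U\preceq w$, where*

$$w\le b+(\gamma+\kappa)H\mathbf 1,\qquad\|w\|_2\le\kappa H\sqrt n,\qquad\kappa=O\big(\sqrt{M\eta L}/\gamma\big).$$

*Proof.* For $0\le l<L$, set

$$p_l=2^{-l},\qquad\delta_l=\frac{2^{-(L-l)/4}}{20},\qquad\tau_l=\frac{9\Lambda\sqrt{Mp_l}\,H}{\gamma\delta_l},$$

where $e^{-\Lambda^2/2}=\eta^2/1600$. Thus $\Lambda^2=O(L)$. We construct a random chain $U_0\supseteq U_1\supseteq\dots\supseteq U_L$.

**One step.** Given $U_l$, let $X=\sum_{i\in U_l}\epsilon_iu_i$ with uniform signs. Put

$$\sigma_j^2=\sum_{i\in U_l}u_i(j)^2,\qquad z^l_j=\min(\Lambda\sigma_j,\ b_j+\gamma H),\qquad\xi_j=\mathrm{sign}(X_j)\,(|X_j|-z^l_j)_+.$$

Then $|X-\xi|\le z^l$. Let $w^l=z^l+\tau_l\mathbf 1$. By Lemma 2.8, there is a $y$ such that $\sum_{i\in U_l}\epsilon_ia_i\in y+Z(w^l)$ for at least an $e^{-D_l}$ fraction of the sign patterns, where

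$$D_l=\frac{\Lambda^2}{2\tau_l^2}\sum_j\pi_j\mathbb E_\epsilon\xi_j^2+2me^{-\Lambda^2/2}.$$

By Pajor's lemma, these patterns shatter at least an $e^{-D_l}$ fraction of the subsets of $U_l$. Let $U_{l+1}$ be a uniformly random shattered subset.

Fix $v\in V$. Among these patterns, choose $\epsilon$ and $\epsilon'$ that agree on $U_{l+1}$ with the signs of $v$ and of $-v$, respectively. Then

$$2\sum_{i\in U_{l+1}}|v_i|-2\sum_{i\in U_l\setminus U_{l+1}}|v_i|\le\sum_{i\in U_l}(\epsilon_i-\epsilon_i')v_i\le2\langle w^l,|v|\rangle.$$

This says that $2\cdot\mathbf 1_{U_{l+1}}\preceq\mathbf 1_{U_l}+w^l$. Iterating,

$$\mathbf 1_{U_L}\preceq w:=\eta H\mathbf 1+\sum_{l<L}2^{l-L}w^l.\tag{3}$$

**Bounding $D_l$.** The shattered subsets form a down-closed family. By Harris's inequality and induction on $l$, every increasing function $f$ therefore satisfies

$$\mathbb Ef(U_l)\le\mathbb Ef(\tilde U_l),\tag{4}$$

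where $\tilde U_l$ contains each element of $U_0$ independently with probability $2^{-l}$.

We have $\xi_j^2\le(|X_j|-\Lambda\sigma_j)_+^2+(|X_j|-b_j-\gamma H)_+^2$. By Hoeffding's inequality, the first term has mean at most $4H^2e^{-\Lambda^2/2}\le p_l^2H^2$.

The mean of the second term over $\epsilon$ is increasing in $U_l$, by convexity. So by (4) we may replace $U_l$ with $\tilde U_l$. Then $X_j$ is a sum of independent symmetric variables bounded by $b_j$, and its variance is at most $p_lH^2$. The Hoffmann-Jørgensen and Chebyshev inequalities give

$$\Pr[|X_j|>b_j+a]\le64p_l^2H^4/a^4\quad\text{for all }a>0.$$

Integrating, the second term has mean at most $64p_l^2H^2/\gamma^2$. Hence $\mathbb E\xi_j^2\le65p_l^2H^2/\gamma^2$. With our choices of $\tau_l$ and $\Lambda$, each of the two terms of $D_l$ has mean at most $\delta_l^2p_lq/2$. So $\mathbb ED_l\le\delta_l^2p_lq$.

**The size of $U_L$.** The size of a uniform subset of $U_l$ is subgaussian with variance proxy $|U_l|/4$. Conditioning on an event of probability at least $e^{-D_l}$ therefore lowers its mean by at most $\sqrt{|U_l|D_l/2}$. By (4) and Cauchy–Schwarz,

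$$\mathbb E|U_{l+1}|\ge\tfrac12\mathbb E|U_l|-\delta_lp_lq/\sqrt2.$$

Since $\sqrt2\sum_l\delta_l<1/2$, we get $\mathbb E|U_L|\ge\eta q/2$. Also $\mathbb E|U_L|^2\le2(\eta q)^2$ by (4). The Paley–Zygmund inequality gives $\Pr[|U_L|\ge\eta q/4]\ge1/32$.

**The size of $w$.** By (4), $\mathbb E\|z^l\|_2\le\Lambda H\sqrt{p_ln}$. Moreover $\sum_l2^{l-L}\sqrt{p_l}/\delta_l=O(\sqrt\eta)$. So (3) gives the stated coordinatewise bound on $w$, and $\mathbb E\|w\|_2=O(\sqrt{M\eta L}/\gamma)\,H\sqrt n$. By Markov's inequality, some outcome has both $|U_L|\ge\eta q/4$ and $\|w\|_2\le33\,\mathbb E\|w\|_2$. ∎

Combining these lemmas gives the statement that we apply in every round.

**Lemma 2.10.** *There is an absolute constant $K\ge3$ with the following property. Let $A,\mathcal S,s,T$ be as in Definition 2.4. Let $0<\gamma\le1$, and let $\eta=2^{-L}$ satisfy $e^{KT}\le1/\eta\le s/K$. Put $H=e^{KT}s/n$ and $\kappa=\sqrt{\eta L}/\gamma$.*

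*Then there is a family $\mathcal S'$ of sets of size $\lceil\eta s/K\rceil$ whose density is at least $2^{-s-1}$ times that of $\mathcal S$. Each $S'\in\mathcal S'$ has some $w\ge0$ and $b\in\mathcal B$ with*

$$\mathbf 1_{S'}\preceq w,\qquad w\le Kb+(\gamma+\kappa)H\mathbf 1,\qquad\|w\|_2\le\kappa H\sqrt n.$$

*Proof.* For each typical $S$, apply Lemma 2.9 to the set $S_2$ from Lemma 2.7. We use $M=O(T)$ and height bound $O(F\beta)=e^{O(T)}s/n$, which is valid by Lemmas 2.6 and 2.7. For large $K$, the factor $e^{KT}$ absorbs $\sqrt M$ and all constants. Pass to a subset $S'$ of the exact size required.

Every typical $S$ now contains a member of $\mathcal S'$. An $s$-set has at most $2^s$ subsets, so double counting and Lemma 2.5 give the density. ∎

### 2.3 The adversary

**Theorem 2.11.** *Fix $C>1$. Every deterministic $R$-round scheme for $(k,C)$-sparse recovery of nonnegative vectors satisfies $m=\Omega(\sqrt{kn})$. If $R=1$, then $m=\Omega(n)$. In general,*

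$$m\ge c^R\sqrt{kn\,\frac{\log^{(R-1)}N}{\log^{(R)}N}},$$

*where $c>0$ depends only on $C$.*

*Proof.* We may assume $m\le n$.

**Any number of rounds.** Let $s=\max(m,8k)$, and run the scheme on $x=K_1e^{2048}(s/n)\mathbf 1$. Apply Lemmas 2.5 and 2.6 to the rows it uses, with $T=1$ and $\mathcal S$ the family of all $s$-sets. They show that $x$ hides the indicator of a $k$-set. Lemma 2.2 gives $s=\Omega(\sqrt{kn})$. Since $N$ is large, this means that $s=m$.

**One round.** This case is essentially in [KPW21]. Let $P$ be the orthogonal projection onto $V$. A random $k$-set $J$ has $\mathbb E\|P\mathbf 1_J\|_2^2\le k(m+k)/n$. For a $J$ achieving this bound, Lemma 2.2 with $x=|P\mathbf 1_J|$ gives $m+k\ge n/(16C)$.

**Parameters for $R\ge2$.** By the first part, we lose only a constant factor by assuming $m\ge\sqrt{kn}$. Write $\lambda_j=\log^{(j)}N$, and set

$$\delta=\frac{(6K)^{-R}}{5\sqrt C},\qquad\beta_0=\delta\sqrt{k/n},\qquad t=\frac m{\delta\sqrt{kn}}.$$

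Note that $m/n=t\beta_0$. Round $r$ will use Lemma 2.10 with parameters $\gamma_r$ and $\eta_r=2^{-L_r}$, and will produce sets of size $s_r=\lceil\eta_rs_{r-1}/K\rceil$, where $s_0=m$.

- Let $\gamma_1=1$. Let $L_1\ge1$ be least with $\sqrt{\eta_1L_1}\le1/(e^Kt)$. Put $T_1=3RK/\eta_1$.
- For $r\ge1$, let $\gamma_{r+1}=e^{-(K+1)T_r}$. Let $L_{r+1}\ge1$ be least with $\sqrt{\eta_{r+1}L_{r+1}}\le\gamma_{r+1}^2$. Put $T_{r+1}=KT_r/\eta_{r+1}$.

Then $T_rs_r\ge3Rm$ and $t\le T_1=O(Rt^2\log t)$. Also $T_{r+1}\le e^{K'T_r}$ for an absolute constant $K'\ge4$.

Let $c_1=1/(4K')$. It suffices to prove that $T_1>c_1\lambda_{R-1}$. That gives $t^2=\Omega(\lambda_{R-1}/(R\lambda_R))$, which implies the theorem.

Suppose instead that $T_1\le c_1\lambda_{R-1}$. Then $\lambda_{R-1}\ge1/c_1\ge16$, so $\lambda_j=2^{\lambda_{j+1}}\ge1/c_1^2$ for $j\le R-2$. By induction, $T_r\le\sqrt{\lambda_{R-r}}\le c_1\lambda_{R-r}$ for $2\le r\le R$. In particular $T_R\le\sqrt N\le m$. It follows that $1/\eta_r\le s_{r-1}/K$ for every $r$, as Lemma 2.10 requires, and that $s_R\ge k$.

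**The invariant.** Let $Q_r$ be the convex set of nonnegative vectors consistent with the first $r$ answers. Let $\preceq_r$ denote hiding with respect to all rows of the first $r$ rounds. Put $h_r=(2K)^{-r}$ and $\rho_r=3^r\beta_0\sqrt n$.

After round $r$ we will have a family $\mathcal S_r$ of $s_r$-sets of density at least $8^{-rm}$. Each $S\in\mathcal S_r$ will have a vector $x_S$ with

$$x_S\in Q_r,\qquad\|x_S\|_2\le\rho_r,\qquad h_r(\mathbf 1_S+\beta_0\mathbf 1)\preceq_rx_S.\tag{5}$$

To obtain (5) after round $r+1$, it is enough to find a family $\mathcal S'$ of $s_{r+1}$-sets of density at least $4^{-m}8^{-rm}$, together with vectors

$$\tilde x_{S'}\in Q_r,\qquad\|\tilde x_{S'}\|_2\le\rho_{r+1},\qquad2h_{r+1}(\mathbf 1_{S'}+\beta_0\mathbf 1)\preceq_{r+1}\tilde x_{S'}.\tag{6}$$

Indeed, apply Lemma 2.3 to $A_{r+1}$, with $\theta=1/2$ and $Q=\{x\in Q_r:\|x\|_2\le\rho_{r+1}\}$, and give the answer $y$. A $2^{-m}$ fraction of the sets $S'$ then have a consistent vector in $Q$ that is at least $\tilde x_{S'}/2$.

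**The first round.** Apply Lemma 2.10 to all $m$-sets, with $T=1$. Here $H=e^Kt\beta_0$, so $\|w\|_2\le\beta_0\sqrt n$. The vectors $\tilde x_{S'}=w+\beta_0\mathbf 1$ satisfy (6) with $r=0$.

**Later rounds.** Apply Lemma 2.10 to $\mathcal S_r$, with $T=T_r$, and with $A$ consisting of all rows through round $r+1$. This is allowed because $8^{-rm}\ge e^{-T_rs_r}$ and $m\le T_rs_r$. We have $H\le e^{KT_r}t\beta_0\le\beta_0/\gamma_{r+1}$ and $\kappa\le\gamma_{r+1}$. So each $S'\in\mathcal S'$ has

$$\mathbf 1_{S'}\preceq_{r+1}w,\qquad w\le Kb+2\beta_0\mathbf 1,\qquad\|w\|_2\le\beta_0\sqrt n,$$

where $b=\sum_S\nu_S\mathbf 1_S$ is a convex combination over $\mathcal S_r$.

Let $\bar x=\sum_S\nu_Sx_S\in Q_r$ and $\alpha=(h_r/K)(w+\beta_0\mathbf 1)$. By (5),

$$\alpha\le h_r(b+\beta_0\mathbf 1)\preceq_r\bar x.$$

Hence some $u$ with $|u|\le\bar x$ has the same measurements as $\alpha$ in the first $r$ rounds. Set $\tilde x_{S'}=\bar x-u+\alpha$. This vector is in $Q_r$, is at least $\alpha$, and has norm at most $2\rho_r+\|\alpha\|_2\le3\rho_r$. So it satisfies (6).

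**The contradiction.** Take any $S\in\mathcal S_R$ and any $k$-set $J\subseteq S$. By (5) and Lemma 2.2,

$$h_R\sqrt k\le4\sqrt C\rho_R=\tfrac45h_R\sqrt k,$$

which is impossible. ∎

**Corollary 2.12.** *A scheme with $m=O(\sqrt{kn})$ needs $R\ge(1-o(1))\log^*N$ rounds.*

*Proof.* Theorem 2.11 gives $\log^{(R-1)}N\le2^{O(R)}$. Therefore $\log^*N\le R+\log^*R+O(1)$. ∎

## 3 Upper Bound

We prove the stronger guarantee $\|x-\hat x\|_\infty\le\mathrm{Err}(x,k)/\sqrt k$. The algorithm does not need to know the noise level.

### 3.1 Preliminaries

We use the following standard point-query sketch; see [NNW12].

**Lemma 3.1.** *For $0<\epsilon\le1/2$ and $M\ge1$, there is a matrix $A$ with $O(\epsilon^{-2}\log2M)$ rows such that $\|A^\top Az-z\|_\infty\le\epsilon\|z\|_1$ for every $z\in\mathbb R^M$.*

Any matrix with unit columns and pairwise inner products at most $\epsilon$ in absolute value has this property.

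Fix powers of two $B_1\ge\dots\ge B_R=1$, and pad $n$ to a multiple of $B_1$. The *level-$r$ blocks* partition $[n]$ into intervals of length $B_r$. The *children* of a block are the next-level blocks that it contains. Write $z_I=\sum_{i\in I}x_i$.

### 3.2 Algorithm

**Algorithm 3.1: Recovery by splitting blocks**

1. Measure $z_I$ for every level-1 block. Make all these blocks active, with estimates $\hat z_I=z_I$.
2. For $r=1,2,\dots$, while $B_r>1$, perform one round as follows.
   - Let $\mathcal H$ be the $k$ active level-$r$ blocks with the largest estimates, or all of them if there are fewer. Set $\tau^2=\frac1{36kB_r}\sum_{I\notin\mathcal H}\hat z_I^2$, summing over active level-$r$ blocks.
   - For $I\in\mathcal H$, measure the sum of every child, and make every child active.
   - For each other active $I$ with $\hat z_I>\tau$, estimate the sums of its children by Lemma 3.1 with $\epsilon=\tau/(2\hat z_I)$. Make a child active if its estimate exceeds $2\tau$.
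   - Discard all coordinates that are not in an active child.
3. Output the estimates of the active singletons, and $0$ elsewhere.

**Lemma 3.2.** *The output satisfies $\|x-\hat x\|_\infty\le\mathrm{Err}(x,k)/\sqrt k$. Round $r+1$ uses $O(kB_r\log(2B_r/B_{r+1}))$ measurements.*

*Proof.* We show by induction that every active block has $z_I/2\le\hat z_I\le2z_I$. Suppose this holds at level $r$.

At most $k$ active blocks contain one of the $k$ largest coordinates of $x$. Every active block satisfies $\hat z_I^2\le4B_r\|x_I\|_2^2$. By the choice of $\mathcal H$,

$$\sum_{I\notin\mathcal H}\hat z_I^2\le4B_r\,\mathrm{Err}^2(x,k),\qquad\text{so}\qquad3\tau\le\mathrm{Err}(x,k)/\sqrt k.$$

Every new estimate has error at most $\tau$, because $\epsilon z_I\le\tau$. An estimate above $2\tau$ is thus within a factor of two of the truth, which completes the induction. Every discarded block has sum at most $3\tau$. Since $x\ge0$, so does each of its coordinates. This proves the error bound.

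The blocks in $\mathcal H$ cost at most $kB_r/B_{r+1}$ measurements. Over the other blocks, the values $\epsilon^{-2}$ sum to at most $144kB_r$. Lemma 3.1 gives the stated cost. ∎

**Theorem 3.3.** *For every $R\ge1$, a deterministic $R$-round scheme achieves $\|x-\hat x\|_\infty\le\mathrm{Err}(x,k)/\sqrt k$ for all $x\ge0$ with $O\big(\sqrt{kn\log^{(R-1)}N}\big)$ measurements. The implied constant is absolute.*

*Proof.* Write $\lambda_j=\log^{(j)}N$. By using fewer rounds if necessary, we may assume that $\lambda_j>2$ for $j\le R-2$.

Let $B_1$ be the largest power of two not exceeding $\sqrt{N/\lambda_{R-1}}$. Let $G_1=1$, and for $2\le r\le R$ let $G_r$ be the least power of two that is at least $\lambda_{R-r}^2$. Set $B_r=\max(1,B_1/G_r)$. Then $B_R=1$.

By Lemma 3.2, round $r+1$ costs $O(kB_1\lambda_{R-r}/G_r)$. The total is therefore

$$O\Big(\frac n{B_1}+kB_1\lambda_{R-1}+kB_1\sum_{j=1}^{R-2}\frac1{\lambda_j}\Big).$$

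The sum is $O(1)$, since the $\lambda_j$ form a tower of exponentials. The total is $O(\sqrt{kn\lambda_{R-1}})$. ∎

**Corollary 3.4.** *For fixed $C>1$, deterministic $(k,C)$-sparse recovery of nonnegative vectors is possible in $R$ rounds with $O\big(\sqrt{kn\log^{(R-1)}N}\big)$ measurements. In particular, $O(\sqrt{kn})$ measurements suffice in $\log^*N+O(1)$ rounds.*

*Proof.* Let $E=\mathrm{Err}(x,k)$. Run Theorem 3.3 with sparsity $\lceil k/\epsilon^2\rceil$, so that $\|x-\hat x\|_\infty\le\epsilon E/\sqrt k$. Let $J$ and $J^*$ index the $k$ largest entries of $\hat x$ and of $x$, respectively. Put $a=\|x_{J\setminus J^*}\|_2\le E$.

Pairing $J^*\setminus J$ with $J\setminus J^*$ gives $\|x_{J^*\setminus J}\|_2\le a+2\epsilon E$. Hence

$$\|x-\hat x_J\|_2^2\le\epsilon^2E^2+E^2-a^2+(a+2\epsilon E)^2\le(1+4\epsilon+5\epsilon^2)E^2.$$

Choose $\epsilon$ small enough in terms of $C$. ∎

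## 4 The $\ell_1$ Guarantee

Let $\mathrm{Err}_1(x,k)$ be the $\ell_1$ distance from $x$ to the $k$-sparse vectors. We now ask for

$$\|x-\hat x\|_1\le C\,\mathrm{Err}_1(x,k).\tag{7}$$

For signed vectors, deterministic schemes need $\Theta(k\log N)$ measurements for any number of rounds [FPRU10, IR08]. For nonnegative vectors, the adversary must spend noise in each round, and noise that the algorithm discards cannot be used again. So a typical round sees only a $1/R$ share of it.

**Theorem 4.1.** *A deterministic $R$-round scheme that achieves (7) for all $x\ge0$ has $m=\Omega(k\log N/\log(10CR))$.*

*Proof.* Take a family of at least $(N/4)^{k/2}$ sets of size $k$ whose pairwise symmetric differences have size at least $k$ [FPRU10]. Start with $x_S=\mathbf 1_S$, and let $\theta=1/(10CR)$.

Answer each round by Lemma 2.3, where $Q$ is the set of consistent vectors $x\ge0$ with $\|x\|_1=k$. For each surviving $S$, replace $x_S$ by $(1-\theta)x_S+\theta x'_S$.

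At the end, at least a $\theta^m$ fraction of the sets survive. Each has a consistent vector $x_S=(1-\theta)^R\mathbf 1_S+w_S$ with $\|w_S\|_1\le k/(10C)$. Two such vectors are at distance at least $0.7k$, whereas (7) puts each within $0.1k$ of the common output. So at most one set survives, and $\theta^m(N/4)^{k/2}\le1$. ∎

The upper bound uses two nonadaptive sketches, which are proved in Appendix B. We make no claim about its decoding time.

**Theorem 4.2.** *For $2\le R\le\log N$, a deterministic $R$-round scheme achieves (7) with $C=2$ for all $x\ge0$, using $O(k\log N/\log R)$ measurements.*

*Proof.* Let $P=\lfloor\min(R/5,\sqrt{\log N})\rfloor$ and $D=P^{1/3}$. If $D$ is below the constant $D_0$ of Lemma B.1, then $R=O(1)$, and the nonadaptive scheme of [IR08] suffices. Otherwise $\log D=\Theta(\log R)$. Write $\sigma=\mathrm{Err}_1(x,k)$.

Apply Lemma B.1 to $x$ with sparsity $k$. In a second round, measure the mass $\rho_0\in[\sigma,D\sigma]$ outside the set that it returns. If $\rho_0=0$, measure that set and stop. Otherwise put $\tau=\rho_0/(Dk)$, so that $\sigma/(Dk)\le\tau\le\sigma/k$.

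Let $M=\lceil N^{1/P}\rceil$. After padding, view the coordinates as the leaves of $k$ trees of depth $P$ and arity $M$. Initially the roots are active. At each level, let $z\in\mathbb R^{2kM}$ list the sums of the children of the active nodes, padded with zeros. We spend four rounds on the level.

1. Use Lemma B.1 to find a set $U$ with $|U|\le3k$ and $\|z_{\overline U}\|_1\le D\,\mathrm{Err}_1(z,3k)$.
2. Measure $\rho=\|z_{\overline U}\|_1$.
3. If $\rho>\tau$, use Lemma B.2 with $s=\lceil\rho/\tau\rceil$ to find a set $W$ containing every child outside $U$ whose sum exceeds $\tau$. Otherwise let $W=\emptyset$.
4. Measure every child in $U\cup W$, and make the $2k$ heaviest active.

Output the values of the active leaves. This takes $4P+2\le R$ rounds.

**Correctness.** At each level, fewer than $2k$ children have sum above $\sigma/k$. All of them lie in $U\cup W$, so all of them become active. Hence every coordinate above $\sigma/k$ is recovered exactly, and the error is at most $\sigma+k\cdot\sigma/k=2\sigma$.

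**Cost.** At a given level, let $\nu$ be the mass of the discarded children that contain none of the $k$ largest coordinates. These are all but at most $3k$ of the children, so $\rho\le D\nu$. Discarded children from different levels are disjoint, so $\sum\nu\le\sigma$. Therefore $\sum\rho/\tau\le D^2k$, summing over all levels.

Step 1 costs $O(k+k\log M/\log D)$. Steps 2–4 cost $O(k+(\rho/\tau)\log M)$. Since $\log M=O(\log N/P)$, the total, including the first two rounds, is

$$O\Big(kP+\frac{k\log N}{\log D}+\frac{D^2k\log N}P\Big)=O\Big(\frac{k\log N}{\log R}\Big).\qquad∎$$

A scheme never needs more rounds than measurements. So for $k\le\log^{O(1)}N$, these two theorems also determine the cost with unlimited adaptivity: it is $\Theta(k\log N/\log\log N)$.

## A Appendix for Lower Bound

**Theorem A.1** (Minimax [Sio58]). *Let $X$ and $Y$ be convex sets in finite-dimensional spaces, with $X$ compact. If $f$ is affine in each argument, then $\max_X\inf_Yf=\inf_Y\max_Xf$.*

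**Theorem A.2** (Lewis [Lew78]). *If nonzero vectors $a_j$ span $\mathbb R^d$, there is an invertible linear map after which $\sum_ja_ja_j^\top/\|a_j\|_2=I$.*

Zero columns are given weight $\pi_j=0$ in Lemma 2.8.

**Theorem A.3** (Barthe [Bar98]). *Let $q_j\in\mathbb R^d$ be unit vectors and $\pi_j>0$, with $\sum_j\pi_jq_jq_j^\top=I$. Suppose that nonnegative integrable functions satisfy $g(\sum_j\pi_j\theta_jq_j)\ge\prod_jf_j(\theta_j)^{\pi_j}$ for all real $\theta_j$. Then $\int g\ge\prod_j(\int f_j)^{\pi_j}$.*

**Theorem A.4** (Pajor [Paj85]). *A set $\mathcal P\subseteq\{\pm1\}^U$ shatters at least $|\mathcal P|$ subsets of $U$. Here $U'$ is shattered if every sign pattern on $U'$ extends to a member of $\mathcal P$.*

**Theorem A.5** (Harris [Har60]). *Let $U'$ be a uniformly random subset of a finite set. If $f$ is increasing and $\mathcal D$ is a nonempty down-closed family, then $\mathbb E[f(U')\mid U'\in\mathcal D]\le\mathbb Ef(U')$.*

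**Theorem A.6** (Hoffmann-Jørgensen; see [LT91, Proposition 6.7]). *If $X$ is a sum of independent symmetric variables bounded in absolute value by $b$, then $\Pr[|X|>b+2a]\le4\Pr[|X|>a]^2$ for all $a>0$.*

## B Appendix for Upper Bound

The first lemma is a deterministic $\ell_1$ analogue of high-SNR recovery [PW12]. Its proof is the null space argument of [CDD09].

**Lemma B.1.** *There is a constant $D_0$ with the following property. For $D\ge D_0$ and $s\le M$, there is a matrix with $O(s+s\log(M/s)/\log D)$ rows whose measurements of any $z\in\mathbb R^M$ determine a set $U$ with $|U|\le s$ and $\|z_{\overline U}\|_1\le D\,\mathrm{Err}_1(z,s)$.*

*Proof.* If $M<4s$, measure every coordinate. Otherwise let $\ell=\ln(eM/s)$, and let $G$ be a Gaussian matrix with $p=\lceil100s(1+\ell/\ln D)\rceil$ rows. There are at most $e^{4s\ell}$ submatrices with $4s$ columns.

Each such submatrix has least singular value at least $\sqrt p/(2e\sqrt D)$, except with probability $D^{-p/4}$ [HMT11, Proposition 10.4]. By Gaussian concentration, with probability at least $3/4$ all of them have largest singular value $O(\sqrt p+\sqrt{s\ell})=O(\sqrt{p\ln D})$. So we can fix $G$ such that the ratio of these two bounds is $\kappa=O(\sqrt{D\ln D})$.

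Let $v\in\ker G$. Split its coordinates, in order of decreasing magnitude, into blocks $J_0,J_1,\dots$ of size $2s$. Then

$$\|v_{J_0\cup J_1}\|_2\le\kappa\sum_{j\ge2}\|v_{J_j}\|_2\le\kappa\|v_{\overline{J_0}}\|_1/\sqrt{2s}.$$

Hence $\|v\|_1\le(1+\kappa)\mathrm{Err}_1(v,2s)$.

Choose $\hat z$ to minimize $\mathrm{Err}_1(\hat z,s)$ subject to $G\hat z=Gz$. Applying the last bound to $z-\hat z$ gives $\|z-\hat z\|_1\le2(1+\kappa)\mathrm{Err}_1(z,s)$. Let $U$ index the $s$ largest entries of $\hat z$ in magnitude. Then $\|z_{\overline U}\|_1\le(3+2\kappa)\mathrm{Err}_1(z,s)$, and $3+2\kappa\le D$ once $D_0$ is large. ∎

The second lemma is the usual list version of a Count-Min or group testing design [CM05, INR10].

**Lemma B.2.** *For integers $s,M\ge1$, there is a matrix with $O(s\log(2+M/s))$ rows with the following property. Given $\tau>0$, its measurements of any $z\in\mathbb R^M$ with $z\ge0$ and $\|z\|_1\le s\tau$ determine a set of at most $4s$ indices that contains every $i$ with $z_i>\tau$.*

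*Proof.* We may assume $M>4s$. Take $\Delta=\lceil\log_2(eM/4s)\rceil$ independent random maps $[M]\to[4s]$, and measure the sum of every bucket. Return the indices whose bucket has sum above $\tau$ under every map. This set contains every $i$ with $z_i>\tau$.

Each map has fewer than $s$ buckets with sum above $\tau$. The probability that some $4s$ indices occupy at most $s$ buckets under every map is at most

$$\binom M{4s}\big(2^{4s}4^{-4s}\big)^\Delta<1.$$

Fix maps for which this does not happen. The returned set then has fewer than $4s$ elements for every $z$. ∎
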